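# An Arcsine Law and the Value of Memory in Decentralized Bi-Level Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized bi-level reinforcement learning (RL), a leader commits to a policy and an entropy-regularized follower responds optimally. The hypergradient of Kudo et al. (2026) weights each follower action by its *Benefit* to the leader. We ask how an optimal leader behaves if it can remember the Benefits it has received. In finite Markov games, the answer has a sharp transition at equal discount factors.

Suppose that the discount factors are equal and that the leader cannot make its own return independent of the follower. In all but $O(\sqrt T)$ of the first $T$ steps, in expectation, every optimal leader then plays either the best or the worst policy for the follower. It alternates between the two forever, the share of each obeys an arcsine law, and no finite memory suffices. Against a more patient follower, the leader eventually locks into one of the two.

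We also show that Markov leaders are suboptimal for almost all rewards unless the leader is strictly more patient. As the regularization strength $\beta$ grows, the value of memory is eventually zero, exponentially small, or polynomially small in the three regimes. We determine the exact exponents.

## 1 Introduction

Bi-level RL describes a leader that anticipates a follower it cannot control:

$$
\begin{aligned}
&\max_f\ J_L(f,g^f) &&\text{(Leader)}\\
&\text{s.t. } g^f=\operatorname*{argmax}_g J_F(f,g). &&\text{(Follower)}
\end{aligned}
$$

For 2-player Markov games (MGs), Kudo et al. (2026) express the hypergradient through the Benefit. This is the amount by which the follower's chosen action helps the leader more than its average action does. Their leader is Markov, and the two agents have separate discount factors $\gamma_L$ and $\gamma_F$. Each observed Benefit enters the parameter update, but the policy itself cannot remember it.

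What would an optimal leader do if it could remember, and what does a Markov leader lose? To answer this, we study a weighted sum of past Benefits, which we call the follower's *credit*. A large positive credit forces the leader to play the *kind* policy, which maximizes the follower's value. A large negative credit forces the *harsh* policy, which minimizes it. Neither policy depends on the leader's reward.

A Boltzmann follower keeps randomizing under both policies, so its credit keeps moving. Under the assumptions of Section 4, this gives three regimes.

| Discounts | Credit | Optimal leader | Value of memory as $\beta\to\infty$ |
|---|---|---|---|
| $\gamma_F<\gamma_L$ | bounded | Markov for large $\beta$ | eventually $0$ |
| $\gamma_F=\gamma_L$ | oscillates without bound | alternates between kind and harsh | $e^{-(\zeta+o(1))\beta}$ |
| $\gamma_F>\gamma_L$ | diverges | eventually kind forever or harsh forever | $\Theta(\beta^{-\alpha})$ |

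The results require no transfers, public randomization, or concavity of the leader's problem.

## 2 Preliminaries

**2-Player Markov Game.** The state space $\mathcal S$ and the action spaces $\mathcal A$ (leader) and $\mathcal B$ (follower) are finite, with $|\mathcal A|,|\mathcal B|\ge2$. The initial distribution is $\rho_0$, the transitions are $p(s'|s,a,b)$, and the rewards are $r_L,r_F$. The discount factors lie in $(0,1)$, and we set $\kappa=\gamma_F/\gamma_L$. As in Kudo et al. (2026), the follower sees $a$ before choosing $b$.

Adding constants, we take the rewards to be nonnegative. We fix $H\ge1$ with $r_i\le(1-\gamma_i)H$ for $i\in\{L,F\}$.

**Leaders with Memory.** A history is $h=(s_0,a_0,b_0,\dots,s_t)$, and $s$ denotes its last state. A leader policy specifies a distribution $f(\cdot|h)$ for each $h$. It is *Markov* if this depends only on $s$. It has *finite memory* if this depends only on $s$ and the state of a deterministic finite automaton reading the history.

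**Entropy Regularization.** For $\beta>0$, let
$$\operatorname{smax}(Q)=\beta\log\Big(|\mathcal B|^{-1}\sum_b e^{Q(b)/\beta}\Big).$$
The factor $|\mathcal B|^{-1}$ only shifts the follower's value by a constant. The values and the best response $g$ are the unique bounded solution of

$$
\begin{aligned}
Q_i(h,a,b)&=r_i(s,a,b)+\gamma_i\textstyle\sum_{s'}p(s'|s,a,b)V_i(habs'),\\
V_F(h,a)&=\operatorname{smax}Q_F(h,a,\cdot),\qquad g(b|h,a)\propto e^{Q_F(h,a,b)/\beta},\\
V_L(h,a)&=\textstyle\sum_b g(b|h,a)Q_L(h,a,b),\qquad V_i(h)=\sum_a f(a|h)V_i(h,a).
\end{aligned}
$$

All values lie in $[0,H]$. A superscript indicates the leader's policy when needed. The leader maximizes $J(f)=\sum_s\rho_0(s)V_L(s)$, and an optimal policy exists (Appendix A.1).

We write $P(h)$ for the probability of $h$ under $(f,g)$ and call $h$ *reachable* if $P(h)>0$. The Benefit is $B_L(h,a,b)=Q_L(h,a,b)-V_L(h,a)$. Along a trajectory, $B_t=B_L(h_t,a_t,b_t)$ satisfies $\mathbb E[B_t|h_t]=0$ and $|B_t|\le H$.

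## 3 Related Works

**Bi-Level RL in Markov Games.** Hypergradients for regularized followers are developed by Thoma et al. (2024), Kudo et al. (2026), and Kusaka et al. (2026). Kudo and Akimoto (2024) optimize stationary leaders, and Chen et al. (2023) study learning against quantal followers.

For unregularized followers, Vorobeychik and Singh (2012) show by example that stationary commitment can be suboptimal. Gan et al. (2023) and Dibangoye et al. (2025) compute near-optimal history-dependent commitments. In contrast, we identify when the failure of Markov leaders is generic, and we derive the long-run law of every optimal leader.

**Dynamic Contracts.** Summarizing the past by a weight on the agent's value is the recursive Lagrangian method of Marcet and Marimon (2019), applied to moral hazard by Mele (2014). Our Theorem 1 is this idea applied to the formula of Kudo et al.

Thomas and Worrall (1990) use a martingale of this type that is bounded on one side. It therefore converges, which leads to the agent's impoverishment. A more patient principal instead produces mean reversion (Farhi and Werning 2007) or cycles (Krasikov et al. 2020). Our martingale is unbounded on both sides and never converges. To our knowledge, Theorems 2–4 are new.

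Assumption 3 is inspired by the observation of Press and Dyson (2012) that a player in the prisoner's dilemma cannot fix its own score. The limiting distribution in Theorem 2 is classical (Lamperti 1958; Keilson and Wellner 1978).

## 4 Proposed Analysis

### 4.1 Hypergradient for Leaders with Memory

Define the credit $\lambda_t=\lambda(h_t)$ by

$$\lambda_0=0,\qquad \lambda_{t+1}=\kappa\,(\lambda_t+B_t/\beta).\tag{1}$$

**Theorem 1 (Credit form of the hypergradient).** *Let $h$ be a history at time $t$. Replace $f(\cdot|h)$ by $f(\cdot|h)+\eta\xi$, where $\sum_a\xi_a=0$. Then*

$$\frac{dJ}{d\eta}\Big|_{\eta=0}=\gamma_L^tP(h)\sum_a\xi_a\big[V_L(h,a)+\lambda(h)V_F(h,a)\big].$$

The first term is the ordinary policy gradient. The second is the guiding term of Kudo et al. with its two time sums exchanged. Thus the leader locally attaches weight $\lambda(h)$ to the follower's value. All proofs are in Appendix A.

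### 4.2 Long-Run Behavior of Optimal Leaders

The follower's largest and smallest possible values, $W^+$ and $W^-$, solve

$$W^\pm(s,a)=\operatorname{smax}\Big(r_F(s,a,\cdot)+\gamma_F\sum_{s'}p(s'|s,a,\cdot)W^\pm(s')\Big),$$

where $W^+(s)=\max_aW^+(s,a)$ and $W^-(s)=\min_aW^-(s,a)$.

**Assumption 1 (Irreducibility).** Under each deterministic Markov leader and the uniformly random follower, the state chain is irreducible.

**Assumption 2 (No ties).** At every state, the maximizer $f^+(s)$ and the minimizer $f^-(s)$ above are unique.

**Assumption 3 (Exposure).** There is no initial state and leader policy for which the leader's expected return is the same against all follower policies.

The policies $f^+$ and $f^-$ are the kind and harsh policies. Assumption 2 holds for almost every $r_F$.

Assumption 3 concerns only $(p,r_L,\gamma_L)$. It holds in one-state games with $\max_a\min_b r_L<\min_a\max_b r_L$. It also holds for all small $\gamma_L$ if no $r_L(s,a,\cdot)$ is constant. Some such condition is necessary, since a leader unaffected by the follower faces an ordinary Markov decision process (MDP).

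Let $\sigma_\pm^2$ be the stationary mean of $(B_t/\beta)^2$ under the Markov policy $f^\pm$ and its best response. Let $N_T=\#\{t<T:\lambda_t>0\}$.

**Theorem 2 (Arcsine law and lock-in).** *Suppose that $\gamma_F\ge\gamma_L$ and Assumptions 1–3 hold. There is $\Lambda<\infty$ such that, at reachable histories, every optimal leader plays $f^+$ when $\lambda>\Lambda$ and $f^-$ when $\lambda<-\Lambda$.*

*(a) Let $\gamma_F=\gamma_L$. The expected number of $t<T$ with $|\lambda_t|\le\Lambda$ is $O(\sqrt T)$. Moreover, $\sigma_\pm>0$ and, for $0<x<1$,*

$$\lim_{T\to\infty}\Pr\Big(\frac{N_T}{T}\le x\Big)=\frac2\pi\arcsin\sqrt{\frac{\sigma_+^2x}{\sigma_+^2x+\sigma_-^2(1-x)}}.\tag{2}$$

*Almost surely, $\liminf N_T/T=0$ and $\limsup N_T/T=1$. No finite-memory policy is optimal.*

*(b) Let $\gamma_F>\gamma_L$. After a random time with a geometric tail bound, the credit stays above $\Lambda$ forever or below $-\Lambda$ forever. Both outcomes have positive probability.*

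The theorem holds for every $\beta>0$. The leader's reward enters (2) only through $\sigma_+/\sigma_-$, which can be computed without solving the bi-level problem. The leader tends to stay longer with the policy under which the follower's randomness affects it less.

### 4.3 The Value of Memory

Define
$$G(\beta)=\max_fJ(f)-\max_{f\text{ Markov}}J(f).$$
Stochastic Markov policies are included. The next two results do not need Assumption 3.

**Theorem 3 (Generic failure of Markov leaders).** *Fix $\beta>0$, $\gamma_F\ge\gamma_L$, and transitions satisfying Assumption 1. Then $G(\beta)>0$ for Lebesgue-almost all $(r_L,r_F)$.*

To quantify the gap, we use bars for quantities computed against the uniformly random follower, without entropy. Let $f^0$ be the leader's optimal policy against this follower, and put

$$A_i(s,a)=\bar V_i^{f^0}(s,a)-\bar V_i^{f^0}(s),\qquad B^0(s,b)=\bar B_L^{f^0}(s,f^0(s),b).$$

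**Assumption 4 (Nondegeneracy).** The optimal action $f^0(s)$ is unique at each state, $A_F\not\equiv0$, and $B^0\not\equiv0$.

This excludes only a subset of finitely many proper linear subspaces of rewards. Define the interval

$$(\mu_-,\mu_+)=\{\mu: A_L(s,a)+\mu A_F(s,a)<0\text{ for all }s\text{ and }a\ne f^0(s)\}.$$

It contains $0$ and has at least one finite endpoint. Let $\varrho(z)$ be the spectral radius of

$$M_z(s,s')=|\mathcal B|^{-1}\sum_b e^{zB^0(s,b)}p(s'|s,f^0(s),b).$$

**Theorem 4 (Value of memory).** *Under Assumptions 1 and 4, the following hold as $\beta\to\infty$.*

*(a) If $\gamma_F<\gamma_L$, then $f^0$ is optimal and $G(\beta)=0$ for all large $\beta$.*

*(b) If $\gamma_F=\gamma_L=\gamma$, then $\gamma\varrho(z)=1$ has exactly two real roots $z_-<0<z_+$, and*
$$G(\beta)=e^{-(\zeta+o(1))\beta},\qquad \zeta=\min\{z_+\mu_+,\ z_-\mu_-\}.$$

*(c) If $\gamma_F>\gamma_L$, then*
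$$G(\beta)=\Theta(\beta^{-\alpha}),\qquad \alpha=\frac{\log(1/\gamma_L)}{\log(\gamma_F/\gamma_L)}.$$

Memory matters only after the credit has grown enough to change a decision. In the three regimes, this happens never, after at least order $\beta$ steps, and after order $\log\beta$ steps.

## 5 Example: The Prisoner's Dilemma

**Task Description.** There is one state, and $a,b\in\{0,1\}$, with $1$ meaning cooperation. Cooperating gives the other agent $1$ and costs $k\in(0,1)$. Thus $r_L=b-ka$ and $r_F=a-kb$. The kind policy always cooperates, and the harsh policy always defects. Assumptions 1–4 hold.

**Results.** Let $\gamma_L=\gamma_F=\gamma$. Under either extreme policy, the follower cooperates with probability $q=1/(1+e^{k/\beta})$ and the Benefit is $b-q$. Hence $\sigma_+=\sigma_-$.

For every $\gamma$ and $\beta$, an optimal leader's cooperation frequency therefore converges in distribution to Lévy's arcsine law. With limiting probability about $0.41$, it cooperates in more than 90% or fewer than 10% of the rounds. No finite automaton, including any stochastic variant of tit-for-tat, is optimal.

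Finally, $(\mu_-,\mu_+)=(-\infty,k)$ and $\varrho(z)=\cosh(z/2)$. This gives $\zeta=2k\operatorname{arccosh}(1/\gamma)$.

## 6 Conclusion

The accumulated Benefit governs the long-run behavior of an optimal leader. The order of the two discount factors determines whether it stays bounded, oscillates, or diverges, and also how quickly the value of memory vanishes.

Theorem 2 concerns exact optima, since discounting allows a near-optimal policy to behave arbitrarily in the distant future. Theorem 4 quantifies the loss only for large $\beta$. The loss from a fixed memory size at small $\beta$, and the case of simultaneous moves, remain open.

## Appendix A: Proofs

### A.1 Preliminaries

The map $\operatorname{smax}$ is monotone and 1-Lipschitz in the maximum norm. Its gradient is the Boltzmann distribution. Monotonicity and contraction give $W^-\le V_F\le W^+$ for every leader policy, both at $h$ and at $(h,a)$.

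The set of leader policies is compact in the product topology. Each $V_F(h)$ is a uniform limit of Bellman iterates that depend continuously on finitely many coordinates of $f$. Hence $V_F$ and $g$ are continuous in $f$. Truncating the leader's discounted sum shows the same for $V_L$, $B_L$, and $J$. In particular, both maxima defining $G$ are attained.

A *child* of $h$ is a history $habs'$ with $f(a|h)p(s'|s,a,b)>0$, and *descendants* are defined by iteration. Since $g>0$, descendants of reachable histories are reachable. The values at $h$ depend only on the policy at $h$ and its descendants. We put $d=H/\beta$.

We use two standard facts. Let $X_t$ be a martingale with bounded increments whose predictable quadratic variation $U_t$ diverges almost surely.

- **(F1)** Almost surely, $\limsup X_t=\infty$ and $\liminf X_t=-\infty$ (Durrett 2019, Chapter 4).
- **(F2)** The process on $[0,1]$ whose value at $u$ is $X_t/\sqrt n$ for $U_t\le nu<U_{t+1}$ converges weakly to standard Brownian motion (Helland 1982). By Lévy's arcsine law, the time it spends above zero has limiting distribution function $\frac2\pi\arcsin\sqrt y$.

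### A.2 Proof of Theorem 1

Only the values at $h$ and its prefixes $h_0,\dots,h_{t-1}$ change. Dots denote derivatives in $\eta$. For $h_{j+1}=h_jabs'$, put $\pi_j=f(a|h_j)g(b|h_j,a)p(s'|s_j,a,b)$.

Among the entries of $Q_F(h_j,a,\cdot)$, only the entry at $b$ changes. The Boltzmann covariance identity gives

$$\sum_{b'}\dot g(b')Q_L(b')=\beta^{-1}\operatorname{Cov}_g(Q_L,\dot Q_F)=\beta^{-1}g(b)B_j\dot Q_F(b).$$

Consequently,

$$
\begin{aligned}
\dot V_F(h_j)&=\pi_j\gamma_F\dot V_F(h_{j+1}),\\
\dot V_L(h_j)&=\pi_j\big[\gamma_L\dot V_L(h_{j+1})+\gamma_F\beta^{-1}B_j\dot V_F(h_{j+1})\big].
\end{aligned}
$$

By (1), the quantity $D_j=\dot V_L(h_j)+\lambda_j\dot V_F(h_j)$ satisfies $D_j=\gamma_L\pi_jD_{j+1}$. Thus $\dot J=\rho_0(s_0)D_0=\gamma_L^tP(h)D_t$, which is the claim. ∎

### A.3 Proof of Theorem 2

The proof rests on five lemmas. Write $Z_\mu=V_L+\mu V_F$.

**Lemma 1.** *Let $f$ be optimal, let $h$ be reachable, and put $\lambda=\lambda(h)$.*

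*(i) If $f(a|h)>0$, then $Z_\lambda(h,a)=Z_\lambda(h)$.*

*(ii) If $f(a|h)=0$, then $Z_\lambda^\varphi(s,a)\le Z_\lambda(h)$ for every Markov policy $\varphi$.*

*Proof.* Moving probability toward $a$ in Theorem 1 gives $Z_\lambda(h,a)\le Z_\lambda(h)$ for all $a$. Averaging under $f(\cdot|h)$ gives (i).

For (ii), replace the continuation after $(h,a)$ by $\varphi$. Since $a$ is not played, this leaves $J$, $P(h)$, $\lambda(h)$, and $V_i(h)$ unchanged. The new policy is optimal, so the same inequality applies to it. ∎

**Lemma 2.** *If $\kappa\ge1$ and Assumption 2 holds, the threshold $\Lambda$ of Theorem 2 exists.*

*Proof.* Choose $\delta>0$ with $|W^\pm(s,a)-W^\pm(s)|\ge\delta$ for all $a\ne f^\pm(s)$. Choose $n$ with $\gamma_F^nH\le\delta/4$. Set $\Lambda_0=4H^2/\delta$ and $\Lambda=\Lambda_0+nd$.

Let $\Delta(h)=W^+(s)-V_F(h)\in[0,H]$. We claim that at reachable histories with positive credit,

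$$\Delta(h)\le H/\lambda(h)+\gamma_F\max_{\text{children }h'}\Delta(h').\tag{3}$$

Put $a^+=f^+(s)$. If $a^+$ is not played, Lemma 1(ii) with $\varphi=f^+$ gives $\lambda(h)\Delta(h)\le H$. If it is played, Lemma 1(i) gives $V_F(h,a^+)-V_F(h)\le H/\lambda(h)$. In that case the Lipschitz property also gives $W^+(s)-V_F(h,a^+)\le\gamma_F\max_{h'}\Delta(h')$. This proves (3).

Now let $\lambda(h)>\Lambda$. By (1), the credit exceeds $\Lambda_0$ at all descendants within $n$ steps. Iterating (3) yields $\Delta(h)\le H^2/\Lambda_0+\gamma_F^nH\le\delta/2$. Every played action $a$ therefore satisfies

$$W^+(s,a)\ge V_F(h,a)\ge V_F(h)-H/\Lambda_0\ge W^+(s)-3\delta/4.$$

Hence $a=f^+(s)$. For negative credit, apply the same argument to $-V_F$, $-W^-$, and $|\lambda|$. ∎

**Lemma 3.** *Under Assumption 3, there are $m\ge1$ and $c>0$ such that every policy satisfies*

$$\mathbb E\Big[\sum_{j<m}B_{t+j}^2\,\Big|\,h_t\Big]\ge c\quad\text{for all }t.\tag{4}$$

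*Proof.* Fix an initial state. The function $f\mapsto\mathbb E\sum_j2^{-j}B_j^2$ is continuous.

Suppose that it vanishes at $f$. Since $g>0$, we have $Q_L(h,a,b)=V_L(h,a)$ for every reachable $h$, played $a$, and every $b$. Thus $V_L$ solves the policy evaluation equations for *every* follower policy. This contradicts Assumption 3.

By compactness, the function has a positive minimum over policies and initial states. Truncate the sum at a large $m$, and apply the resulting bound to the continuation of $f$ at $h_t$. ∎

In the next two lemmas, $\kappa=1$ and $f$ is optimal. The credit is then a martingale with increments at most $d$ in absolute value.

**Lemma 4.** *For each fixed $K>0$, $\mathbb E\#\{t<T:|\lambda_t|\le K\}=O(\sqrt T)$.*

*Proof.* Put $R=K+md$. Let $\psi(x)=x^2$ for $|x|\le R$ and $\psi(x)=2R|x|-R^2$ otherwise. Since $\psi$ is convex, $\psi(\lambda_t)$ is a submartingale.

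If $|\lambda_t|\le K$, the next $m$ steps stay in the quadratic region. Hence (4) gives

$$\mathbb E[\psi(\lambda_{t+m})-\psi(\lambda_t)\mid h_t]\ge c\beta^{-2}\mathbf 1\{|\lambda_t|\le K\}.$$

Take expectations and sum over $t<T$. The left side is at most $\sum_{j<m}2R\,\mathbb E|\lambda_{T+j}|\le2Rmd\sqrt{T+m}$. ∎

Let $v_t=\mathbb E[(\lambda_{t+1}-\lambda_t)^2|h_t]$. Split $U_T=\sum_{t<T}v_t$ as $U_T^++U_T^-$, according to whether $\lambda_t>0$ or $\lambda_t\le0$.

**Lemma 5.** *Both $U_T^+-\sigma_+^2N_T$ and $U_T^--\sigma_-^2(T-N_T)$ are $o(T)$ in $L^1$.*

*Proof.* Under $f^+$ and its best response, let $P^+$ be the state transition matrix and $v^+(s)$ the value of $v_t$ at state $s$. Irreducibility gives a solution $u$ of the Poisson equation $v^+-\sigma_+^2=u-P^+u$.

If $\lambda_t>K>\Lambda$, Lemma 2 shows that $f$ plays $f^+$ at all descendants within $(K-\Lambda)/d$ steps. Replacing $f$ by $f^+$ at the extensions that are not descendants changes nothing on the path. Continuity at $f^+$ therefore gives $\epsilon_K\to0$ such that, whenever $\lambda_t>K$,

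$$\big|v_t-\sigma_+^2-u(s_t)+\mathbb E[u(s_{t+1})|h_t]\big|\le\epsilon_K.$$

Sum over the times $t<T$ with $\lambda_t>K$. Replacing the conditional expectations by $u(s_{t+1})$ adds a martingale of $L^1$ norm $O(\sqrt T)$. The terms involving $u$ then telescope over each run of consecutive such times.

Each run begins with credit in $(K,K+d]$. By Lemma 4, the expected number of runs is $O(\sqrt T)$, as is the expected number of times with $0<\lambda_t\le K$. Thus
$$\limsup_T T^{-1}\mathbb E|U_T^+-\sigma_+^2N_T|\le\epsilon_K.$$
Let $K\to\infty$. The negative side is identical. ∎

**The arcsine law.** Applying (4) to $f^\pm$ and using irreducibility gives $\sigma_\pm>0$. Applying it to $f$ in blocks of $m$ steps gives $U_T\to\infty$ almost surely, by the conditional Borel–Cantelli lemma. Put $\tau_n=\min\{t:U_t\ge n\}$. Since $v_t\le d^2$, (F2) implies

$$\Pr(U^+_{\tau_n}/n\le y)\to\tfrac2\pi\arcsin\sqrt y.\tag{5}$$

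Fix $x$, and set $n=(\sigma_+^2x+\sigma_-^2(1-x))T$ and $y=\sigma_+^2xT/n$. With probability tending to one, both errors in Lemma 5 are at most $\epsilon n$. Work on this event.

If $N_T\le xT$, then $U_T^+\le(y+\epsilon)n$ and $U_T^-\ge(1-y-\epsilon)n$. Using the first inequality when $\tau_n\le T$ and the second otherwise, we obtain $U_{\tau_n}^+\le(y+\epsilon)n+d^2$.

If $N_T>xT$, then $U_T^+\ge(y-\epsilon)n$ and $U_T^-\le(1-y+\epsilon)n$. Using the first inequality when $\tau_n\ge T$ and the second otherwise, we obtain $U_{\tau_n}^+\ge(y-\epsilon)n$.

Now (5) and $\epsilon\to0$ prove (2).

The same proof applies conditionally on any reachable history, because a fixed initial credit does not affect the limits. Hence $\Pr(\limsup N_T/T\ge x\mid h_t)$ is bounded below by a positive constant depending only on $x<1$. By Lévy's zero–one law, this event has probability one. The lower limit is handled in the same way.

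**No finite memory.** The policies $f^+$ and $f^-$ differ at some state. Otherwise $W^+=W^-$, so all actions would tie.

Suppose that an optimal automaton has $n$ pairs of memory state and game state. By (F1), some reachable $h$ has credit above $\Lambda+nd$. Every pair reachable from $h$ is reached within $n$ steps, so $f$ plays $f^+$ at all descendants of $h$.

By (F1) again, one such descendant has credit below $-\Lambda-|\mathcal S|d$. From there, $f$ plays $f^-$ for $|\mathcal S|$ steps. By irreducibility, it can reach a state where $f^+\ne f^-$ within that time. This contradiction completes part (a).

**Lock-in.** Let $\kappa>1$, $L=\kappa d/(\kappa-1)$, and $K=\max\{\Lambda,L\}$. By (1),

$$\lambda_{t+1}-L\ge\kappa(\lambda_t-L),\qquad \lambda_{t+1}+L\le\kappa(\lambda_t+L).\tag{6}$$

Thus $(K,\infty)$ and $(-\infty,-K)$ are absorbing.

By (4) and orthogonality of the Benefits, $\mathbb E[\lambda_{t+m}^2|h_t]\ge c/\beta^2$. Jensen's inequality then gives
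$$\mathbb E[\lambda_{t+n}^2|h_t]\ge\kappa^{2(n-m)}c/\beta^2\ge2K^2$$
for a fixed large $n$. If $|\lambda_t|\le K$, then $|\lambda_{t+n}|$ is at most a constant $D$. So the credit leaves $[-K,K]$ within $n$ steps with conditional probability at least $K^2/D^2$. This proves the tail bound.

Finally, $\kappa^{-t}\lambda_t=\beta^{-1}\sum_{j<t}\kappa^{-j}B_j$ is a bounded martingale of mean zero. By (6), its limit is positive after an upward exit and negative after a downward exit. Both exits must therefore have positive probability. ∎

### A.4 Proof of Theorem 3

The array $Q^+(s,a,b)=r_F(s,a,b)+\gamma_F\sum_{s'}p(s'|s,a,b)W^+(s')$ determines $r_F$ through a Lipschitz map, since $W^+(s)=\max_a\operatorname{smax}Q^+(s,a,\cdot)$. Arrays with a tie between two actions form a null set, and so does its Lipschitz image. The same holds for $W^-$. We may therefore impose Assumption 2.

Suppose that a Markov policy $f$ is optimal. Let $\mathcal P=\{(s,a):f(a|s)>0\}$.

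First suppose that some Benefit on $\mathcal P\times\mathcal B$ is nonzero. Irreducibility gives (4) for this $f$, with $m=|\mathcal S|$. This inequality is all that the finite-memory and lock-in arguments use from Assumption 3. For $\kappa=1$, they give a contradiction directly. For $\kappa>1$, the two lock-in outcomes and irreducibility force both $f=f^+$ and $f=f^-$, which is also a contradiction.

Hence all these Benefits vanish. On $\mathcal P\times\mathcal B$, we then have

$$r_L(s,a,b)=V_L(s,a)-\gamma_L\sum_{(s',a')\in\mathcal P}p(s'|s,a,b)f(a'|s')V_L(s',a').$$

These $|\mathcal P||\mathcal B|$ rewards lie in the image of a polynomial map of $2|\mathcal P|-|\mathcal S|$ variables, namely the values and the free action probabilities. This image is null because $|\mathcal B|\ge2$. There are finitely many sets $\mathcal P$, which completes the proof. ∎

### A.5 Proof of Theorem 4

Constants below do not depend on $\beta$. Uniformly over policies and histories,

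$$e^{-H/\beta}\le|\mathcal B|g\le e^{H/\beta},\qquad V_i=\bar V_i+O(1/\beta),\qquad B_L=\bar B_L+O(1/\beta).\tag{7}$$

The first bound holds because the values lie in $[0,H]$. For the others, $\operatorname{smax}Q$ lies between the uniform and Boltzmann averages of $Q$. Each Bellman step thus differs from its uniform-follower version by $O(1/\beta)$, and these errors are summed with discounting.

**Lemma 6.** *For large $\beta$, $f^0$ is the best Markov policy.*

*Proof.* By irreducibility and compactness, discounted state visitations are bounded below over all Markov policies. The performance difference identity and Assumption 4 give $\bar J(f^0)-\bar J(f)\ge c\|f-f^0\|_1$.

The map $\operatorname{smax}$ extends analytically in $(1/\beta,Q)$ to $1/\beta=0$. The implicit function theorem, applied to the Bellman equations, shows that $J$ is smooth in $(1/\beta,f)$ near the compact set of Markov policies at $1/\beta=0$. Hence $J-\bar J$ is $O(1/\beta)$-Lipschitz on that set. For large $\beta$, this is smaller than $c$. ∎

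**Lemma 7.** *Let $\mu\in(\mu_-,\mu_+)$, with $\mu=0$ if $\kappa\ne1$. There is $\ell>0$ such that, for large $\beta$, every optimal policy plays $f^0$ at reachable histories with $|\lambda(h)-\mu|\le\ell$.*

*Proof.* The function $W=\bar Z_\mu^{f^0}$ is the optimal value of the uniform-follower MDP with reward $r_L+\mu r_F$ and discount $\gamma_L$. Its unique optimal action is $f^0(s)$, with some gap $\delta>0$.

Fix $\epsilon>0$ and $n$ with $\gamma_L^n\le\epsilon$. For small $\ell$ and large $\beta$, we have $1/\beta\le\epsilon$ and $|\lambda-\mu|\le\epsilon$ at all descendants within $n$ steps. At these histories, Lemma 1 holds for $Z_\mu$ up to $O(\epsilon)$.

Let $\Delta(h)=W(s)-Z_\mu(h)$. If $f^0(s)$ is not played, Lemma 1(ii) and (7) give $\Delta(h)\le O(\epsilon)$. If it is played, Lemma 1(i), (7), and one Bellman step give $\Delta(h)\le O(\epsilon)+\gamma_L\max_{h'}\Delta(h')$, where $h'$ ranges over children. Iterating yields $\Delta(h)\le O(\epsilon)$.

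Every played action now satisfies $W(s,a)\ge Z_\mu(h,a)-O(\epsilon)\ge W(s)-O(\epsilon)$. The constants do not depend on $\epsilon$, so a small $\epsilon$ forces $a=f^0(s)$. ∎

**Part (a).** If $\kappa<1$, then $|\lambda_t|\le\kappa H/(\beta(1-\kappa))$. For large $\beta$, Lemma 7 applies at every reachable history.

**The roots in part (b).** The function $\log\varrho$ is convex (Kingman 1961) and vanishes at $0$. Under $f^0$ and the uniform follower, the partial sums of $B^0$ are unbounded in both directions by (F1). Hence there are cycles of transitions $(s,b,s')$ with positive total $B^0$ and with negative total $B^0$. These force $\varrho(z)\to\infty$ as $z\to\pm\infty$. So there are exactly two roots, $\gamma\varrho<1$ between them, and $\varrho'(z_-)<0<\varrho'(z_+)$.

**Upper bounds.** Let $f$ be optimal, and put $e_i(h)=|V_i^f(h)-V_i^{f^0}(s)|$. At a history where $f$ plays $f^0$, expectation over the next history $h'$ gives

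$$e_F(h)\le\gamma_Fe^{2H/\beta}\,\mathbb Ee_F(h'),\qquad e_L(h)\le\gamma_L\mathbb Ee_L(h')+\frac C\beta\mathbb Ee_F(h').\tag{8}$$

The first inequality holds because every gradient of $\operatorname{smax}$ on $[0,H]^{\mathcal B}$ is at most $e^{2H/\beta}g$ entrywise. The second holds because the Boltzmann distribution is $O(1/\beta)$-Lipschitz in $Q_F$ and $g$ is bounded below. Also, $G\le\mathbb Ee_L(h_0)$.

If $\kappa>1$, then $|\lambda_j|=O(\kappa^j/\beta)$. By Lemma 7, $f$ plays $f^0$ before a time $t=\log_\kappa\beta-O(1)$. Iterating (8) gives

$$G\le H\gamma_L^t+\frac{C'}\beta\sum_{j<t}\gamma_L^j\gamma_F^{t-j}=O(\gamma_L^t+\gamma_F^t/\beta)=O(\beta^{-\alpha}).$$

If $\kappa=1$, choose finite $x_\pm$ with $\mu_-<x_-<0<x_+<\mu_+$. Let $\tau$ be the first time the credit leaves $(x_-,x_+)$. By Lemma 7 and compactness, $f$ plays $f^0$ whenever the credit is in a fixed neighborhood of $[x_-,x_+]$. Adding the inequalities in (8) and iterating gives $G\le2H\,\mathbb E\tilde\gamma^\tau$, where $\tilde\gamma=\gamma+O(1/\beta)$.

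From any time $t<\tau$, the leader plays $f^0$ for a further $\Omega(\beta)$ steps. Hence $B_t=B^0(s_t,b_t)+O(1/\beta)$ by (7).

Fix $z\in(0,z_+)$, and let $u>0$ be the right Perron eigenvector of $M_z$. Since $\gamma\varrho(z)<1$, the process $\tilde\gamma^te^{z\beta\lambda_t}u(s_t)$, stopped at $\tau$, is a supermartingale for large $\beta$. Therefore
$$\mathbb E[\tilde\gamma^\tau;\ \lambda_\tau\ge x_+]=O(e^{-z\beta x_+}).$$
The lower exit is bounded in the same way with $z\in(z_-,0)$. Letting $z\to z_\pm$ and $x_\pm\to\mu_\pm$ gives $\limsup\beta^{-1}\log G\le-\zeta$.

**Lower bounds.** Suppose that $\mu_+<\infty$. The argument for a finite $\mu_-$ is symmetric. Choose $(s^*,a^*)$ with $A_F(s^*,a^*)>0$ and $A_L(s^*,a^*)+\mu_+A_F(s^*,a^*)=0$.

Let $\bar P$ be the law under $f^0$ and the uniform follower, and put $Y_t=\sum_{j<t}\kappa^{-j}B^0(s_j,b_j)$. We claim that for fixed $\epsilon>0$ and $\sum_{j\le t}\kappa^j=O(\beta)$, there is $c>0$ such that

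$$G\ge c\,\gamma_L^t\,\bar P\big(\kappa^tY_t/\beta\ge\mu_++2\epsilon\big)\tag{9}$$

for large $\beta$.

To prove this, extend each history in the event by a fixed path to $s^*$ of fewer than $|\mathcal S|$ steps. Keep the extensions of the most probable length $t'$. We obtain a set $\mathcal E$ whose probability is at least a constant times that of the event, and on which $\kappa^{t'}Y_{t'}/\beta\ge\mu_++\epsilon$.

Let $f_\eta$ play $a^*$ with probability $\eta\in[0,1]$ on $\mathcal E$, and follow $f^0$ otherwise. Along $h\in\mathcal E$, (7) shows that the Benefit at step $j<t'$ is $B^0(s_j,b_j)+O(1/\beta+\gamma_L^{t'-j})$. Since $\kappa\gamma_L<1$, equation (1) gives
$$\lambda(h)=\kappa^{t'}Y_{t'}/\beta+O(1/\beta)=O(1),$$
uniformly in $\eta$. Also, $P(h)\ge e^{-t'H/\beta}\bar P(h)$ and $t'=O(\beta)$. By Theorem 1,

$$\frac{dJ(f_\eta)}{d\eta}=\gamma_L^{t'}\sum_{h\in\mathcal E}P(h)\big[(\lambda(h)-\mu_+)A_F(s^*,a^*)+O(1/\beta)\big]\ge c'\gamma_L^{t'}\bar P(\mathcal E).$$

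Integrating over $\eta$ and using Lemma 6 proves (9).

If $\kappa>1$, then $Y_t$ converges uniformly to a variable with mean zero and positive variance. Hence $\bar P(Y_t\ge c_0)\ge c_0$ for some $c_0>0$ and all large $t$. Take $\epsilon=1$ and the least $t$ with $c_0\kappa^t\ge\beta(\mu_++2)$. Then (9) gives $G=\Omega(\beta^{-\alpha})$, which proves (c).

If $\kappa=1$, let $u$ be the right Perron eigenvector of $M_{z_+}$. Define the irreducible tilted chain

$$\tilde P(b,s'|s)=\gamma|\mathcal B|^{-1}e^{z_+B^0(s,b)}p(s'|s,f^0(s),b)\,u(s')/u(s).$$

Differentiating the eigenvalue equation shows that its stationary mean of $B^0$ is $\nu=(\log\varrho)'(z_+)>0$. Take $t=\lceil\beta(\mu_++3\epsilon)/\nu\rceil$. By the law of large numbers, the event $E=\{\mu_++2\epsilon\le Y_t/\beta\le\mu_++4\epsilon\}$ satisfies $\tilde P(E)\to1$. Changing measure,

$$\gamma^t\bar P(E)=\tilde{\mathbb E}\big[e^{-z_+Y_t}u(s_0)/u(s_t);\,E\big]\ge c\,e^{-z_+\beta(\mu_++4\epsilon)}.$$

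Apply (9), let $\epsilon\to0$, and use the endpoint that attains $\zeta$. This gives $\liminf\beta^{-1}\log G\ge-\zeta$, which proves (b). ∎
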